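# Second-order event-triggered consensus: a short proof for bounded thresholds, a counterexample, and corrected adaptive laws

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits a theorem of Li, Qiu and Zhao on adaptive event-triggered leader-following consensus. The agents are of second order, with dynamics that are Lipschitz in position and linear in velocity, and they communicate over a connected undirected graph. The theorem cannot be proved as stated, because it has a counterexample for every choice of gains. Its original proof uses an unjustified bound on the triggering thresholds. With that bound as a hypothesis, consensus is proved along every solution defined for all time, for arbitrary positive gains, by three elementary estimates and no matrix inequality. Under a graph-independent condition on the gains, the hypothesis is then removed in two ways. The first keeps the original laws and tunes them to the network and to a bounded set of initial states. The second modifies the laws and adds an offset to the trigger, which gives global, fully distributed consensus without Zeno behavior.

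## 1. Introduction

Event-triggered communication allows the members of a multi-agent system (MAS) to transmit only when their last message has become too inaccurate. State-dependent triggering rules were studied by Tabuada [2] and applied to consensus in [3]. Time-dependent thresholds for single and double integrators appear in [4]. The survey [5] covers these designs and the difficulty of excluding Zeno behavior, that is, infinitely many events in finite time.

Many such protocols need Laplacian eigenvalues for tuning. Adaptive coupling gains avoid this, as shown for second-order nonlinear agents in [6]. Mei, Ren and Ma [7] use a local filter to dispense with velocity measurements. Cheng and Li [8] obtain fully distributed event-triggered protocols for linear agents, with a decaying offset in the triggering rule.

The closest work is that of Li, Qiu and Zhao [1], who combine a filter, sampled positions, adaptive gains $c_i$ and adaptive thresholds $d_i$. Their Theorem 1 asserts consensus from all initial values. The proof uses a Lyapunov function with several free parameters, a matrix inequality of order $4N$ whose general feasibility is asserted, and Barbalat's lemma. We know of no other proof or correction. All references to [1] concern its arXiv version.

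Between its equations (19) and (20), that proof infers $|d_i(t)|\le |d_i(0)|$ from $\dot d_i\le0$. The inference fails because $d_i$ can tend to $-\infty$, and the theorem turns out to be false. **This paper therefore does not prove the unrestricted statement.** Its contributions, for the agents and graphs of [1], are the following.

a) For arbitrary positive gains, every solution on $[0,\infty)$ with bounded thresholds reaches consensus (Theorem 1). This is the simplified proof. The argument of [1] also uses both existence for all time and boundedness of the thresholds.

b) For every choice of gains and every admissible graph, there are admissible dynamics and a Zeno-free solution that never reaches consensus (Theorem 2).

c) Under the graph-independent gain condition (9), two results avoid the boundedness hypothesis. The original laws give consensus along solutions on $[0,\infty)$ from a prescribed bounded set, after network-dependent tuning (Theorem 3). Modified laws with a positive trigger offset give Zeno-free consensus from all agent and filter states, without knowledge of the graph (Theorems 4 and 5).

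The tools are classical. Square-integrability arguments and normalized adaptive laws are standard in adaptive control [9]. The alternative that a monotone gain either converges or becomes large enough to stabilize comes from high-gain adaptation [10]. Agents are also separated into those with bounded and unbounded gains in [11].

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $L^p=L^p[0,\infty)$. A vector without an agent index is the stack of the followers' vectors. On stacks, an $N\times N$ matrix $A$ acts as $A\otimes I_n$, and an $n\times n$ matrix $B$ acts as $I_N\otimes B$. A scalar added to a matrix means that multiple of the identity. Differential relations hold almost everywhere.

## 2. Preliminaries

### 2.1. Some supporting lemmas

The functions in the following two standard lemmas are locally absolutely continuous. The first is a form of Gronwall's inequality. For the second, compare [12].

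**Lemma 1.** *Let $W,U,h\ge0$, with $h\in L^1$ and $\dot W\le -U+h(1+W)$. Then $W$ is bounded and $U\in L^1$.*

*Proof.* Since $\frac{d}{dt}\log(1+W)\le h$, the function $W$ is bounded. Integration then gives $\int U\le W(0)+(1+\sup W)\int h$. ∎

**Lemma 2.** *If $\phi,\dot\phi\in L^2$, then $\phi(t)\to0$.*

*Proof.* The function $\|\phi\|^2$ has an integrable derivative, so it has a limit. It is itself integrable, so the limit is zero. ∎

### 2.2. Graph theory

The $N$ followers communicate over a connected undirected graph with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. Follower $i$ observes the leader with weight $k_i\ge0$, and at least one $k_i$ is positive. These assumptions are in force throughout. The matrix $H=(h_{ij})=L+\operatorname{diag}(k_1,\dots,k_N)$ is positive definite, because

$$z^THz=\sum_{i<j}a_{ij}(z_i-z_j)^2+\sum_i k_iz_i^2$$

vanishes only at $z=0$. Write $\|z\|_H^2=z^THz$.

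### 2.3. Problem formulation

The agents have positions and velocities in $\mathbb R^n$ and obey

$$\dot x_i=v_i,\qquad \dot v_i=f(t,x_i,v_i)+u_i,\qquad i=0,\dots,N. \tag{1}$$

Agent $0$ is the leader, and $u_0=0$. The following assumption is also in force throughout.

**Assumption 1.** The function $f$ is continuously differentiable and has the form $f(t,x,v)=\varsigma v+g(t,x)$. Here $\varsigma$ is a constant scalar or matrix, and $\|g(t,x)-g(t,x')\|\le\rho\|x-x'\|$.

In [1] the linear dependence on velocity is stated in words and displayed with "$\le$" between vectors. We read it as an equality. The counterexamples below are admissible under either reading.

**Definition 1.** A solution *reaches consensus* if $\tilde x_i=x_i-x_0\to0$ and $\tilde v_i=v_i-v_0\to0$ for every $i$.

Theorem 1 of [1], together with Definition 1 there, asserts this for all initial values.

## 3. Main results

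Sections 3.1 and 3.2 recall the strategy of [1], and Section 3.3 analyzes it.

### 3.1. The event-triggered module

Let $\hat x_i(t)$ be the position last broadcast by follower $i$. Define

$$e_i=\hat x_i-x_i,\qquad q_i=\sum_ja_{ij}(\hat x_i-\hat x_j)+k_i(\hat x_i-x_0).$$

Then

$$q=H(\tilde x+e). \tag{2}$$

Follower $i$ broadcasts at time $0$, and again as soon as

$$\|e_i\|^2\ge |d_i|\,(\|q_i\|^2+\sigma). \tag{3}$$

The rule of [1] is the case $\sigma=0$. An offset $\sigma>0$ is allowed only in Theorems 4 and 5. Between broadcasts,

$$\|e_i\|^2\le |d_i|\,(\|q_i\|^2+\sigma). \tag{4}$$

### 3.2. The consensus control module

For gains $\alpha,\beta,\gamma>0$, the protocol is

$$u_i=-\alpha(c_iq_i+w_i),\qquad \dot w_i=-\gamma w_i-\beta c_iq_i. \tag{5}$$

With $\tilde g_i=g(t,x_i)-g(t,x_0)$, the tracking errors satisfy

$$\dot{\tilde x}=\tilde v,\qquad \dot{\tilde v}=\varsigma\tilde v+\tilde g+u,\qquad \|\tilde g\|\le\rho\|\tilde x\|. \tag{6}$$

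The adaptive laws of [1], with constants $\delta,\xi_i>0$, are

$$\dot c_i=(\beta-\alpha)\tilde x_i^Tq_i+b\,w_i^Tq_i,\qquad b=\delta\,\frac{\beta^2-\alpha^2}{\beta}, \tag{7}$$

$$\dot d_i=-\xi_i\|q_i\|^2. \tag{8}$$

We call (3), (5), (7) and (8), with $\sigma=0$, the *original strategy*.

A *complete solution* consists of locally absolutely continuous states on $[0,\infty)$ and a locally bounded measurable error $e$ that satisfy the differential equations, (2) and (4) almost everywhere. Every Zeno-free run defined for all time is a complete solution. The definition also covers implementations that broadcast earlier than (3) requires.

### 3.3. Consensus analysis

The first theorem is the assertion of [1], with the bound used in its proof made explicit.

**Theorem 1.** *Let $\alpha,\beta,\gamma,\delta,\xi_i>0$ and the initial values be arbitrary. Every complete solution of the original strategy on which all $d_i$ are bounded reaches consensus. Moreover, $w\to0$, and all $c_i$ and $d_i$ converge.*

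*Proof.* **Positions.** By (8), $\xi_i\int_0^t\|q_i\|^2=d_i(0)-d_i(t)$ is bounded, so $q\in L^2$. Then (4) gives $e\in L^2$, and (2) gives $\tilde x=H^{-1}q-e\in L^2$.

**Inputs.** Put $W=c_i^2+\|w_i\|^2$. By (5), (7) and Young's inequality,

$$
\begin{aligned}
\dot W&=-2\gamma\|w_i\|^2+2(b-\beta)c_iw_i^Tq_i+2(\beta-\alpha)c_i\tilde x_i^Tq_i\\
&\le-\gamma\|w_i\|^2+\Big(\frac{(b-\beta)^2}{\gamma}\|q_i\|^2+|\beta-\alpha|\,\|\tilde x_i\|\,\|q_i\|\Big)(1+W).
\end{aligned}
$$

The coefficient of $1+W$ is integrable. By Lemma 1, $c_i$ is bounded and $w_i\in L^2$. Hence $u,\dot w\in L^2$ by (5).

**Velocities.** Put $m=\|\varsigma\|+1$ and $z=\tilde v-m\tilde x$. By (6),

$$\dot z=(\varsigma-m)z+\psi,\qquad \psi=m(\varsigma-m)\tilde x+\tilde g+u\in L^2.$$

Therefore $\frac d{dt}\|z\|^2\le-\|z\|^2+\|\psi\|^2$, and $z\in L^2$. It follows that $\tilde v\in L^2$, and then $\dot{\tilde v}\in L^2$ by (6).

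Lemma 2 now gives $\tilde x,\tilde v,w\to0$. The right-hand sides of (7) and (8) are integrable, so $c_i$ and $d_i$ converge. ∎

**Remark 1.** The graph enters only through the invertibility of $H$, and no relation among the gains is needed. The proof in [1] requires constants $\hat d_i\ge2|d_i(t)|$ valid for all $t$. The existence of such constants is exactly the boundedness hypothesis of Theorem 1.

The next theorem shows that no choice of gains allows this hypothesis to be dropped.

**Theorem 2.** *Let $\alpha,\beta,\gamma,\delta,\xi_i>0$, take any graph as in Section 2.2, and put*

$$\theta=\frac1{\delta(\alpha+\beta)},\qquad\lambda=\alpha\theta(\gamma-\beta).$$

*Let $n=1$ and $f=\varsigma v+g(x)$, where $g$ is odd and $g(r)=\lambda r$ for some $r>0$. For example, $g(x)=\lambda x$ qualifies for every $r$. Then, for any values $d_i(0)$, the original strategy has a run on $[0,\infty)$ such that:*

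- *all $c_i$ are positive constants;*
- *each follower broadcasts at most once after time $0$;*
- *$|x_i(t)-x_0(t)|=r$ for all $t$ and all followers $i$.*

*In particular, Theorem 1 of [1] is false.*

*Proof.* Choose signs $\epsilon_i=\pm1$ that alternate along the edges of a spanning tree. Set $x_0=v_0=0$, $x_i=\hat x_i=\epsilon_ir$ and $v_i=0$. Then

$$\epsilon_iq_i=r\Big(k_i+\sum_ja_{ij}(1-\epsilon_i\epsilon_j)\Big)>0.$$

Indeed, for $N\ge2$ every follower has a neighbor of the opposite sign, and for $N=1$ we have $k_1>0$. Define the constants

$$c_i=\gamma\theta x_i/q_i>0,\qquad w_i=-\beta\theta x_i.$$

Since $b\beta\theta=\beta-\alpha$, substitution into (1), (5) and (7) gives

$$
\begin{aligned}
\dot v_i&=\lambda x_i-\alpha\theta(\gamma-\beta)x_i=0,\\
\dot w_i&=\gamma\beta\theta x_i-\beta\gamma\theta x_i=0,\\
\dot c_i&=(\beta-\alpha-b\beta\theta)x_iq_i=0.
\end{aligned}
$$

The leader stays at rest because $g(0)=0$. Thus these constant states solve the equations, with $e=0$ and $d_i(t)=d_i(0)-\xi_iq_i^2t$. Condition (3) holds only when $d_i(t)=0$. This happens at most once, and the resulting broadcast changes nothing. ∎

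**Remark 2.** For $\beta\ge\alpha$, prescribing the initial controller states independently of $f$ does not restore the assertion either. Take $N=n=k_1=1$, and solve

$$\dot w=-\gamma w-\beta c,\qquad \dot c=\beta-\alpha+bw$$

from the prescribed values. The solution is bounded: the system matrix is Hurwitz if $\beta>\alpha$, and $c$ is constant if $\beta=\alpha$. Hence $f(t,x,v)=\alpha(c(t)+w(t))x$ satisfies Assumption 1. For this $f$, the strategy has the run $x_0\equiv0$, $x_1\equiv1$.

To obtain results without a boundedness hypothesis, we impose

$$\gamma>\beta>\bar\varsigma:=\lambda_{\max}\big((\varsigma+\varsigma^T)/2\big). \tag{9}$$

This condition involves neither the graph nor $\rho$. Put $a=\gamma-\beta$, $\nu=(\beta-\bar\varsigma)/2$, $\kappa=\beta^2/(a\nu)$ and $C=\operatorname{diag}(c_i)$. Make the invertible linear change of variables

$$y=H\tilde x,\qquad s=\tilde v+\nu\tilde x,\qquad p=\tilde v-\tfrac\alpha\beta w-(a+\varsigma)\tilde x.$$

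The variable $p$ is chosen so that the coupling term $Cq$ cancels from its derivative. Define

$$V=\|s\|_H^2+\kappa\|p\|_H^2+\alpha y^TCy.$$

**Lemma 3.** *Under (9), there are $\varepsilon,M>0$, depending only on $H,\alpha,\beta,\gamma,\varsigma,\rho$, such that (2), (5) and (6) imply*

$$\dot V\le-\varepsilon(\|s\|^2+\|p\|^2)+\sum_i(M+\alpha\dot c_i-2\alpha\nu c_i)\|y_i\|^2+M\|CHe\|^2, \tag{10}$$

*whatever adaptive laws are used.*

*Proof.* Substituting $\alpha w=\beta(\tilde v-p-(a+\varsigma)\tilde x)$ gives

$$\dot y=Hs-\nu y,\qquad \dot s=(\varsigma+\nu-\beta)s+\beta p-\alpha C(y+He)+r_1,\qquad \dot p=-ap+r_2,$$

where

$$r_1=\tilde g+[\beta(a+\varsigma)-\nu(\varsigma+\nu-\beta)]\tilde x,\qquad r_2=\tilde g-a(a+\varsigma)\tilde x.$$

Both remainders are bounded in norm by a constant times $\|y\|$. In $\dot V$, the terms $\pm2\alpha s^THCy$ cancel. Moreover,

$$s^TH(\varsigma+\nu-\beta)s\le-\nu\|s\|_H^2,\qquad 2\beta s^THp\le\nu\|s\|_H^2+\kappa a\|p\|_H^2.$$

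Consequently,

$$
\begin{aligned}
\dot V\le{}&-\nu\|s\|_H^2-\kappa a\|p\|_H^2+\alpha\sum_i(\dot c_i-2\nu c_i)\|y_i\|^2\\
&+2s^TH(r_1-\alpha CHe)+2\kappa p^THr_2.
\end{aligned}
$$

Young's inequality, applied to the last two terms, gives (10). ∎

The first consequence concerns the unchanged strategy of [1].

**Theorem 3.** *Fix the graph, $f$, a radius $R>0$, and $\alpha,\beta,\gamma,\delta>0$ satisfying (9). For every sufficiently large $\Lambda$, the following holds. Suppose that*

$$c_i(0)=\Lambda,\qquad |d_i(0)|\le\Lambda^{-2},\qquad 0<\xi_i\le\Lambda^{-3},\qquad \|(\tilde x,\tilde v,w)(0)\|\le R.$$

*Then every complete solution of the original strategy has bounded thresholds and reaches consensus exponentially.*

*Proof.* All constants, including those in $O(\cdot)$, are independent of $\Lambda\ge1$ and of time. Choose $K_0>0$ such that $V(0)\le K_0\Lambda$ for all the permitted initial values. Let $[0,T)$ be the maximal interval on which

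$$|c_i-\Lambda|<\Lambda/2,\qquad |d_i|<2\Lambda^{-2}\quad\text{for all }i,\qquad V<2K_0\Lambda. \tag{11}$$

On this interval, $V$ is comparable to $\|s\|^2+\|p\|^2+\Lambda\|y\|^2$. By (4), $\|e\|\le\sqrt2\|q\|/\Lambda$. Since $q=y+He$, for large $\Lambda$ we obtain $\|q\|\le2\|y\|$ and $\|CHe\|=O(\|y\|)$. Thus $\|\tilde x\|+\|q\|=O(\sqrt{V/\Lambda})$ and $\|w\|=O(\sqrt V)$. The laws (7) and (8) give

$$|\dot c_i|=O(\Lambda^{-1/2}V),\qquad |\dot d_i|=O(\Lambda^{-4}V). \tag{12}$$

In particular, $\dot c_i=O(\sqrt\Lambda)$. For large $\Lambda$, (10) therefore yields

$$\dot V\le-\varepsilon(\|s\|^2+\|p\|^2)-\tfrac12\alpha\nu\Lambda\|y\|^2\le-\varepsilon'V$$

with a constant $\varepsilon'>0$. Hence $V\le K_0\Lambda$ and $\int_0^TV=O(\Lambda)$.

Integrating (12) gives $|c_i-\Lambda|=O(\sqrt\Lambda)$ and $|d_i|\le\Lambda^{-2}+O(\Lambda^{-3})$. For large $\Lambda$, every inequality in (11) thus holds with a margin. Therefore $T=\infty$, and $V$ decays exponentially. ∎

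The tuning in Theorem 3 depends on the network. For a global and fully distributed result, keep the protocol (5) and replace (7) and (8) by

$$\dot c_i=\frac{\|q_i\|^2}{1+\|q_i\|^2},\qquad \dot d_i=-\xi_id_i,\qquad c_i(0),\ d_i(0),\ \xi_i>0. \tag{13}$$

**Theorem 4.** *Let $\alpha,\beta,\gamma>0$ satisfy (9), and let $\sigma\ge0$. Under (3), (5) and (13), every complete solution reaches consensus, whatever the initial positions, velocities and filter states. Moreover, $w\to0$ and each $c_i$ has a finite limit.*

*Proof.* We have $0<c_i(0)\le c_i(t)\le c_i(0)+t$, and $\bar d=\max_id_i$ decays exponentially. By (4),

$$\|He\|^2\le\|H\|^2\bar d\,(\|q\|^2+N\sigma).$$

Once $4\|H\|^2\bar d\le1$, the identity $q=y+He$ gives $\|q\|^2\le4\|y\|^2+N\sigma$. So, for a constant $K$ and all large $t$,

$$1+\|q\|^2\le K(1+V),\qquad \|He\|^2+\|CHe\|^2\le h_0(1+V), \tag{14}$$

where $h_0=K(1+t)^2\bar d\in L^1$.

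Consider the $i$-th summand in (10). If $c_i\to\infty$, its coefficient is eventually at most $-1$. Otherwise $\dot c_i\in L^1$, the coefficient is at most $M+\alpha$, and

$$\|y_i\|^2\le2\dot c_i(1+\|q_i\|^2)+2\|He\|^2\le2(K\dot c_i+h_0)(1+V).$$

In both cases, the summand is eventually at most $-\|y_i\|^2+h_i(1+V)$ for some nonnegative $h_i\in L^1$. Hence, for large $t$,

$$\dot V\le-\varepsilon(\|s\|^2+\|p\|^2)-\|y\|^2+h(1+V),\qquad h\in L^1.$$

By Lemma 1, applied from a sufficiently late time, $V$ is bounded and $y,s,p\in L^2$. Thus $\tilde x,\tilde v,w\in L^2$. By (14), $He\in L^2$, so $q\in L^2$, and each $c_i$ converges by (13). Finally, (5) and (6) show that the derivatives of $\tilde x,\tilde v,w$ lie in $L^2$, and Lemma 2 applies. ∎

A positive offset, of the kind used in [4, 8], guarantees that the run exists for all time.

**Theorem 5.** *If $\sigma>0$, then every run of (1) under (3), (5) and (13) exists on $[0,\infty)$ and has finitely many events in each bounded interval.*

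*Proof.* Between events the equations are locally Lipschitz, and just after a follower broadcasts, its condition (3) fails strictly. The run can therefore be constructed event by event. Suppose it is defined on $[0,T)$ with $T<\infty$.

Let $Z(t)$ be the largest norm attained up to time $t$ by any position, velocity or filter state, including the leader's states. Stored positions are past positions, so $\|q(t)\|=O(Z(t))$. Also $c_i\le c_i(0)+T$, and $f$ has at most linear growth, uniformly on $[0,T]$. Hence

$$Z(t)\le Z(0)+K_T\int_0^t(1+Z)$$

for some constant $K_T$. By Gronwall's inequality, $Z\le B$ on $[0,T)$ for some $B>0$.

Between two of its broadcasts, follower $i$ moves a distance of at least $\sqrt{\sigma d_i(T)}$. This takes time at least $\sqrt{\sigma d_i(T)}/B$. So events do not accumulate, the states remain bounded, and the run extends beyond $T$. ∎

**Remark 3.** The laws (13) need only the local signal $q_i$. By contrast, (7) needs $x_i-x_0$ even when follower $i$ does not observe the leader. The price is that the thresholds in (13) decay with time rather than adapt to the state. No lower bound on inter-event times that is uniform over $[0,\infty)$ is claimed.

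**Remark 4.** Theorems 1 and 3 do not assert that the original rule is Zeno-free. That assertion, Theorem 2 of [1], also fails. Take $N=n=k_1=1$, $f=0$, $\alpha=\beta$, $c_1(0)=w_1(0)=0$ and $d_1(0)>0$. The input vanishes, so we may take $x_0\equiv0$ and $x_1=1+t$. Then $q_1\ge1$, and in a Zeno-free run $d_1$ would reach zero at a finite time $t_*$. If $t_k$ is the last event before $t_*$, then (4) gives $(t-t_k)^2\le d_1(t)(1+t_k)^2$ on $(t_k,t_*)$. This is impossible as $t\uparrow t_*$.

## 4. Numerical example

The counterexample applies to the system simulated in [1], which has

$$f=-2.45\sin x-0.1v,\qquad \alpha=1,\quad\beta=30,\quad\gamma=35,\quad\delta=13.67.$$

Here $\lambda=5/423.77\approx0.0118$. The function $-2.45\sin r-\lambda r$ is negative at $\pi$ and positive at $3\pi/2$, so it has a zero between them, at $r\approx3.157$. By Theorem 2, on every admissible graph there is a run in which each follower stays at distance $r$ from the leader forever. This does not conflict with the plots in [1], whose initial positions lie in $[-1,1]$.

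The same gains satisfy (9), since $35>30>-0.1$. With the laws (13) and any $\sigma>0$, Theorems 4 and 5 give Zeno-free consensus of these pendulums from all initial positions, velocities and filter states.

## 5. Conclusion

The consensus theorem of [1] is false as stated. It holds along complete solutions with bounded thresholds, where it follows from successive square-integrability estimates for the positions, inputs and velocities. When $\gamma>\beta>\bar\varsigma$, network-dependent tuning keeps the original thresholds bounded along complete solutions from a prescribed bounded set. Under the same condition, the laws (13) and a positive trigger offset give global, fully distributed, Zeno-free consensus using positions only.
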